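\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ee}{\mathsf{e}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\me{\mathrm e}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\Large On Acceptance Rates and the Bias of Unadjusted Langevin Sampling}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
A discretization of Langevin dynamics has an acceptance rate when it is Metropolis-adjusted, and a bias when it is not.
We show that the first controls the second for the leapfrog step with momentum resampling, which includes the Bussi--Parrinello and unadjusted Langevin algorithms.
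Let the target on $\mathbb R^k$ have a convex $C^2$ potential with Hessian at most $L$.
Suppose that the step size $\epsilon$ and the mean momentum carryover $c$ make $\epsilon\sqrt L/(1-c)$ smaller than an absolute constant.
If the adjusted step has expected acceptance rate at least $\me^{-b}$, then every stationary distribution of the unadjusted algorithm with finite second moments and entropy has a position marginal within relative entropy $C\{k^{1/3}b^{2/3}+b/(1-c)^2\}$ of the target.
The constant $C$ is absolute. No condition number, mixing time or third derivative enters, and Gaussian targets attain the first term up to a constant.
The result extends to non-convex potentials with bounded Hessian under a log-Sobolev inequality, with a condition number in both the bound and the restriction on $\epsilon$.
For convex potentials with bounded continuous second and third derivatives, the first term suffices as $\epsilon\to0$ at any fixed positive friction, and $b$ can then be replaced by the variance of the energy error.

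\paragraph{Key words and phrases.} Acceptance rate; Energy error; Langevin dynamics; Leapfrog integrator; Log-concave distribution; Optimal transport; Relative entropy.

\section{Introduction}\label{sec:intro}

Consider sampling from a density $\pi(x)\propto\exp\{-U(x)\}$ on $\mathbb R^k$ by discretizing the underdamped Langevin dynamics
\[
\mathrm dx_t=u_t\,\mathrm dt,\qquad \mathrm du_t=-\eta u_t\,\mathrm dt-\nabla U(x_t)\,\mathrm dt+\sqrt{2\eta}\,\mathrm dW_t .
\]
An integrator can be used in two ways. With an acceptance-rejection step it leaves $\pi$ invariant, and the step size is tuned by monitoring the acceptance rate.
Without that step, as is usual in molecular dynamics, the chain samples a different distribution $\rho$. The discrepancy between $\rho$ and $\pi$ is hard to measure in high dimensions.

\citet{ST} study the two uses side by side. For a univariate Gaussian target, they calculate the stationary variance of Hamiltonian assisted Metropolis sampling (HAMS) when every proposal is kept, and its expected acceptance rate when proposals are tested.
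They find that the same tuning is best for both. They also calculate the acceptance rates of several popular integrators, including the BP algorithm of \citet{BP}, and raise the effect of acceptance-rejection beyond the Gaussian setting as a topic for study.
Their calculations suggest a general question. Does the acceptance rate of an adjusted algorithm bound the bias of the unadjusted one, in a way that does not depend on the target?

The closest earlier result is due to \citet{RCS}. For Gaussian targets, they bound the error in the stationary covariance of leapfrog-based samplers by a function of the variance of the energy error per dimension, which behaves as its $2/3$ power near zero.
They base a tuning rule on this bound and support it numerically for non-Gaussian targets.
In physics, \citet{SCC} estimate the bias from accumulated energy errors through a near-equilibrium approximation.
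Rigorous bias bounds for non-Gaussian targets are expressed through derivative bounds and convexity or contraction constants; see \citet{DE} and the recent results of \citet{PW} and \citet{BR}.
Adjusted and unadjusted chains can also be coupled directly, but this requires that rejections be rare over a whole mixing time \citep{BO}.
We know of no earlier bound on the bias, for a general class of non-Gaussian targets, in terms of the acceptance rate with a target-independent constant.

We obtain such a bound for the leapfrog step with momentum resampling. All results concern stationary distributions with finite second moments and finite entropy.
They are stated in terms of a number $b$ which is at most $\log(1/\EE[\alpha])$ and at most $\EE[\Delta G]/2$. Here $\EE[\alpha]$ is the expected acceptance rate and $\EE[\Delta G]$ is the expected energy error of the adjusted algorithm.

First, let $U$ be convex and $C^2$ with $\nabla^2U\le LI$, and let $\epsilon\sqrt L/(1-c)$ be small, where $\epsilon$ is the step size and $c$ the mean momentum carryover. We show that
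\[
\KL(\rho\|\pi)\le C\left\{k^{1/3}b^{2/3}+\frac b{(1-c)^2}\right\}
\]
with an absolute constant $C$ (Section~\ref{sec:main}). The first term cannot be improved (Section~\ref{sec:gauss}).
A version for non-convex $U$ with bounded Hessian holds under a log-Sobolev inequality, with a condition number in the bound and in the restriction on $\epsilon$.

Second, we study small friction (Section~\ref{sec:friction}). The restriction involving $c$ can be dropped if the second term is replaced by the mean energy error of the unadjusted chain divided by $1-c$.
If $U$ is convex with bounded continuous second and third derivatives, no second term is needed as $\epsilon\to0$ at any fixed positive friction.
This proves a relative entropy form of the $2/3$ law of \citet{RCS} for all such targets, in the small-step limit and up to an absolute constant.

The structure of the proof is described in Section~\ref{sec:force}, and the details are given in the Appendix.

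\vspace{.1in}
\textbf{Notation.}
Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|T\|=(\EE|T|^2)^{1/2}$ for a random vector or matrix.
Relative entropy is denoted as $\KL$, differential entropy as $\hh$, and the quadratic Wasserstein distance as $W_2$.
The relation $a\lesssim a'$ means $a\le Ca'$ for an absolute constant $C$.

\section{Review of leapfrog-based sampling}\label{sec:review}

Given $(x_0,u_0)$, the unadjusted algorithm computes
\begin{align}
&x^*=x_0+\epsilon u_0-\frac{\epsilon^2}2\nabla U(x_0),\qquad u^*=u_0-\frac\epsilon2\{\nabla U(x_0)+\nabla U(x^*)\},\label{eq:leap}\\
&x_1=x^*,\qquad u_1=\Gamma u^*+\sqrt{1-\Gamma^2}\,Z.\label{eq:refresh}
\end{align}
Here $Z\sim\mN(\bo,I)$ and $\Gamma\in[0,1]$ are drawn independently at each iteration, and $c=\EE[\Gamma]<1$.

For constant $\Gamma=c=\me^{-\eta\epsilon}$, this is the BP algorithm, also called OBABO, with adjacent resampling steps merged.
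For $\Gamma=0$ it is the unadjusted Langevin algorithm (ULA) with step size $\epsilon^2/2$.
For $\Gamma\in\{0,1\}$ it is unadjusted Hamiltonian Monte Carlo with a geometric number of leapfrog steps.

The adjusted algorithm accepts the single step (\ref{eq:leap}) with probability $\alpha=\min(1,\me^{-\Delta G})$ and otherwise negates the momentum, where
\begin{align}
\Delta G&=U(x^*)-U(x_0)+\tfrac12(|u^*|^2-|u_0|^2)\nonumber\\
&=\mathcal T(x_0,x^*)+\tfrac{\epsilon^2}8\{|\nabla U(x^*)|^2-|\nabla U(x_0)|^2\},\label{eq:dG}
\end{align}
and $\mathcal T(x,y)=U(y)-U(x)-(y-x)^\T\{\nabla U(x)+\nabla U(y)\}/2$.
For BP, (\ref{eq:dG}) is the generalized Hamiltonian difference in \citet{ST}. For $\Gamma=0$, the adjusted algorithm is the Metropolis-adjusted Langevin algorithm (MALA).

Take expectations under the stationary distribution of the adjusted algorithm, in which $x_0\sim\pi$ and $u_0\sim\mN(\bo,I)$ are independent, and define
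\[
b=-\log\EE[\me^{-\Delta G/2}].
\]
This number does not depend on $\Gamma$ and is additive over independent coordinates. By $\alpha\le\me^{-\Delta G/2}$ and Jensen's inequality,
\begin{equation}\label{eq:b}
b\le\log\frac1{\EE[\alpha]},\qquad b\le\frac12\EE[\Delta G].
\end{equation}

Call a stationary distribution of (\ref{eq:leap})--(\ref{eq:refresh}) \emph{regular} if it has finite second moments and finite entropy.
Its position marginal is denoted as $\rho$, and the mean of $\Delta G$ under it as $\EE_{\rm un}[\Delta G]$.
For constant $\Gamma<1$, finite second moments imply finite entropy, because $\hh(u_1|x_1)\ge\hh(\sqrt{1-c^2}Z)$ and $\hh(x^*)\ge\hh(\epsilon u_0|x_0)$.
We do not study existence. See \citet{DM} for ULA with log-concave targets, and \citet{LPW} for BP with strongly log-concave targets.

\section{Acceptance rate and bias under Gaussian targets}\label{sec:gauss}

Let $\pi=\mN(\bo,\gamma^{-1}I)$ and $\delta=\epsilon^2\gamma<4$. The step (\ref{eq:leap}) conserves $\gamma(1-\delta/4)|x|^2+|u|^2$, so that $\rho=\mN(\bo,\gamma^{-1}(1-\delta/4)^{-1}I)$.

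In each coordinate, the precision matrices of $(x_0,x^*)/\epsilon$ and $(x^*,x_0)/\epsilon$ for $x_0\sim\pi$ have determinant $\delta$, and their average has determinant $\delta+\delta^4/64$. Hence $b=(k/2)\log(1+\delta^3/64)$, and
\begin{equation}\label{eq:gauss}
\KL(\rho\|\pi)\ge\frac{k\delta^2}{64}\ge\frac13k^{1/3}b^{2/3}.
\end{equation}
Thus a bound in terms of $k$ and $b$ must be at least of order $k^{1/3}b^{2/3}$, whatever the friction.

The choice of integrator matters. For HAMS with $k=1$ and tuning parameter $a_1$, \citet{ST} obtain
\[
\gamma\Var(x)=\frac{2-a_1}{2-a_1\gamma},\qquad \EE[\Delta G]=\frac{a_1^3\gamma(\gamma-1)^2}{2(2-a_1)}.
\]
As $\gamma\to0$ with $a_1$ fixed, the acceptance rate tends to $1$ while $\gamma\Var(x)\to1-a_1/2$.
So the acceptance rate of HAMS cannot control its bias uniformly, even over Gaussian targets. We therefore work with the leapfrog step.

\section{Acceptance rate and bias under general targets}\label{sec:main}

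Assume that $U$ is twice continuously differentiable, that $\me^{-U}$ is integrable, and that one of the following conditions holds.
\begin{itemize}
\item[(A)] $\bo\le\nabla^2U\le LI$. In this case set $\kappa=1$.
\item[(B)] $-LI\le\nabla^2U\le LI$, and $\pi$ satisfies the log-Sobolev inequality $2m\,\KL(\nu\|\pi)\le\EE_\nu|\nabla\log(\nu/\pi)|^2$ for all $\nu$, with $m>0$. In this case set $\kappa=L/m$, which is at least $1$.
\end{itemize}
Our main result is the following.

\begin{prop}\label{prop:main}
There are absolute constants $\delta_0>0$ and $C$ with the following property. Suppose that (A) or (B) holds and $\kappa^2\epsilon^2L\le\delta_0(1-c)^2$.
Then every regular stationary distribution of (\ref{eq:leap})--(\ref{eq:refresh}) satisfies
\begin{equation}\label{eq:main}
\KL(\rho\|\pi)\le C\kappa\left\{k^{1/3}b^{2/3}+\frac b{(1-c)^2}\right\}.
\end{equation}
In particular, (\ref{eq:main}) holds with $b$ replaced by $\log(1/\EE[\alpha])$ or by $\EE[\Delta G]/2$.
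\end{prop}

Under (A), the target enters the right-hand side only through $k$ and $b$. It need not be strongly log-concave, and the chain may mix arbitrarily slowly.
The second term is at most the first when $1-c\ge(b/k)^{1/6}$. In that case, by (\ref{eq:gauss}), isotropic Gaussians are the worst log-concave targets up to a constant.

For $c=\me^{-\eta\epsilon}$, the restriction under (A) asks that $\epsilon\sqrt L$ be small and $\eta/\sqrt L$ be large. Up to constants, this is the regime in which \citet{LPW} prove contraction. For $c=0$ only the step size is restricted.

\begin{cor}\label{cor:ula}
Suppose that (A) holds and $\epsilon^2L\le\delta_0$. Let $\EE[\alpha]$ be the expected acceptance rate of MALA with step size $\epsilon^2/2$.
Let $\rho$ be a stationary distribution of ULA with the same step size and finite second moments. Then
\[
\frac1k\KL(\rho\|\pi)\lesssim\left\{\frac{\log(1/\EE[\alpha])}k\right\}^{2/3}.
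\]
\end{cor}

For example, any step size in this range at which MALA accepts half of its proposals gives ULA a bias per coordinate of $\mO(k^{-2/3})$, uniformly over targets satisfying (A).

\section{Small friction}\label{sec:friction}

At small friction, energy errors may accumulate before they are dissipated. The mean energy error of the unadjusted chain accounts for this effect.

\begin{prop}\label{prop:any}
Suppose that (A) or (B) holds and $\kappa^2\epsilon^2L\le\delta_0$. Then for any $c<1$, every regular stationary distribution satisfies $\EE_{\rm un}[\Delta G]\ge0$ and
\[
\KL(\rho\|\pi)\lesssim\kappa\left\{k^{1/3}b^{2/3}+\frac{\EE_{\rm un}[\Delta G]}{1-c}\right\}.
\]
\end{prop}

For smoother convex potentials, the first term suffices in the small-step limit. Let $V$ be the variance of $\Delta G$ when $x_0\sim\rho$ and $u_0\sim\mN(\bo,I)$ are independent. Then $V/k$ is the statistic defined by \citet{RCS}.

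\begin{prop}\label{prop:limit}
Suppose that (A) holds and that $U$ has a bounded continuous third derivative. Fix $U$ and $\eta>0$. Let $\epsilon\to0$ with $1-c\ge\eta\epsilon$, taking a regular stationary distribution for each $\epsilon$. Then
\[
\limsup_{\epsilon\to0}\frac{\KL(\rho\|\pi)}{k^{1/3}b^{2/3}}\le C,\qquad
\limsup_{\epsilon\to0}\frac{\KL(\rho\|\pi)}{k^{1/3}V^{2/3}}\le C,
\]
where $C$ is an absolute constant.
\end{prop}

The constant is independent of $U$, $k$ and $\eta$. The step size at which the limit becomes informative may depend on all three.

\section{Variation of the force over one step}\label{sec:force}

We now state the three estimates behind Propositions~\ref{prop:main} and \ref{prop:any}.
Replacing $x$ by $x/\epsilon$ leaves $b$ and $\KL(\rho\|\pi)$ unchanged, so we take $\epsilon=1$.
The Hessian bound becomes $\delta=\epsilon^2L$, and the log-Sobolev constant in (B) becomes $\delta/\kappa$.
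Assume throughout that (A) or (B) holds and $\kappa^2\delta\le1/10$. Write
\[
g=\nabla U,\qquad z(x)=x-g(x)/2,\qquad p(x,y)=y-z(x),\qquad B=k^{1/3}b^{2/3}.
\]
A leapfrog step from $x$ to $y$ starts with momentum $p(x,y)$ and ends with momentum $-p(y,x)$, and
\begin{equation}\label{eq:pp}
p(x,y)+p(y,x)=\{g(x)+g(y)\}/2.
\end{equation}

Let $q(x,y)=\pi(x)\mN(p(x,y)|\bo,I)$, so that $\Delta G=\log\{q(x,y)/q(y,x)\}$. Let $(X,Y)$ have the symmetric density
\[
q_*(x,y)=\me^{b}\sqrt{q(x,y)q(y,x)},
\]
and denote its marginal as $\pi_*$. Since $\Delta G$ is antisymmetric,
\begin{equation}\label{eq:qstar}
\KL(q_*\|q)=b.
\end{equation}
So a good acceptance rate provides an exactly reversible transition that is close to the leapfrog proposal.

For $\xi\sim\mN(\bo,I)$, define the force increment
\[
F(x,\xi)=g(z(x)+\xi)-g(x)=\sum_{n\ge0}F_n(x,\xi),
\]
where $F_n$ is the component of degree $n$ in the Hermite expansion in $\xi$. In particular, $F_1=A(x)\xi$ with $A(x)=\EE[\nabla g(z(x)+\xi)]$.

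\begin{lem}\label{lem:force}
For $X\sim\pi_*$ independent of $\xi$,
\begin{align}
&\|F(X,\xi)\|^2+\sqrt b\,\|g(X)\|\lesssim B,\label{eq:force1}\\
&\|(F-F_1)(X,\xi)\|^2\lesssim b+\delta B.\label{eq:force2}
\end{align}
\end{lem}

Now let $(x_0,u_0)$ follow a regular stationary distribution of the unadjusted chain, and put $\tau=\|u^*\|^2-k$.
In high dimensions $\rho$ and $\pi_*$ may be nearly singular. The next result nevertheless transfers Lemma~\ref{lem:force} from one to the other.

\begin{lem}\label{lem:compare}
If $\kappa^2\delta$ is below an absolute constant, then $\KL(\rho\|\pi)\lesssim\kappa(\tau+B)$. Moreover, there is a coupling of $x\sim\rho$ and $X\sim\pi_*$, independent of $\xi$, such that
\[
\|F(x,\xi)-F(X,\xi)\|^2\lesssim\kappa^2\delta(\tau+B).
\]
\end{lem}

Finally, only the part $F-F_1$ of the force increment is amplified by small friction.

\begin{lem}\label{lem:heat}
If $\delta\le(1-c)/10$, then for $x\sim\rho$ independent of $\xi$,
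\[
\tau\lesssim\|F(x,\xi)\|^2+\frac{\|(F-F_1)(x,\xi)\|^2}{(1-c)^2}.
\]
\end{lem}

The proof of Lemma~\ref{lem:compare} tests the dynamics against an optimal transport displacement. This idea comes from the entropy method of \citet{Lu}, which \citet{BR} adapts to BP.
We combine it with the symmetrized Talagrand inequality of \citet{Fathi}.

\section{Conclusion}

Under the conditions of Proposition~\ref{prop:main}, the acceptance rate of the leapfrog step bounds the bias incurred by omitting acceptance-rejection, with one constant for all log-concave targets.
We have not made the constants numerical, so the results justify the form of a tuning rule but do not calibrate it.
We do not know whether the second term in (\ref{eq:main}) is needed under the stated restriction, how far the friction can be lowered at a fixed step size, or whether the dependence on $\kappa$ under (B) is optimal.

\appendix
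\section{Technical details}

\subsection{Preliminaries}

\textbf{Entropy and transport.}
For a square-integrable $T\in\mathbb R^k$ and a conditioning variable $M$, put $\ee_s(T|M)=\hh(T|M)-(k/2)\log(2\pi\me s)$.
The mean relative entropy of the conditional law of $T$ from $\mN(\bo,I)$ is $(\|T\|^2-k)/2-\ee_1(T|M)$. By rescaling, for any function $f$,
\begin{equation}\label{eq:maxent}
\ee_s(T|M)\le\{s^{-1}\|T-f(M)\|^2-k\}/2.
\end{equation}
We use the following known results.
\begin{itemize}
\item[(i)] \citep{Tal} $W_2^2(\mu,\mN(\bo,I))\le2\KL(\mu\|\mN(\bo,I))$. Hence if the mean relative entropy above is at most $K$, then $T$ can be realized as a function of $M$ and an independent $\xi\sim\mN(\bo,I)$, with $\|T-\xi\|^2\le2K$.
\item[(ii)] \citep{Fathi} If $\mu$ has mean zero, then $W_2^2(\mu,\nu)\le2\KL(\mu\|\mN(\bo,I))+2\KL(\nu\|\mN(\bo,I))$. After expanding squares and rescaling, an optimal coupling $(T,W)$ of $\mu$ and $\nu$ satisfies $\EE[T^\T W]\ge s\{k+\ee_s(T)+\ee_s(W)\}$ for every $s>0$.
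\item[(iii)] (Shannon--Stam; see \citealp{DCT}) If $Z\sim\mN(\bo,I)$ is independent of $T$ and $r\in[0,1]$, then $\ee_1(rT+\sqrt{1-r^2}Z)\ge r^2\ee_1(T)$.
\end{itemize}
Optimal couplings of conditional laws can be chosen measurably \citep[Corollary 5.22]{Vil}.
We also use Gaussian integration by parts and Bessel's inequality: $\EE[\nabla f(\xi)]=\EE[f(\xi)\xi^\T]$, and $|\EE[f(\xi)\xi^\T]|\le\|f(\xi)-a\|$ for every constant $a$.

\vspace{.1in}
\textbf{The target.}
Under (A) or (B), $\pi$ has moments of all orders. So does $q_*$, being at most $\me^b\{q(x,y)+q(y,x)\}/2$.
Integration by parts gives $\EE_\pi|g|^2=\EE_\pi\tr\nabla g\le\delta k$. By (\ref{eq:dG}) and (\ref{eq:b}), it follows that $b\lesssim k$ and hence $b\lesssim B$.

Under (B), the Poincar\'e inequality and $\EE_\pi[(x-\EE_\pi x)^\T g]=k$ give the first of the bounds
\begin{equation}\label{eq:lsi}
\EE_\pi|g|^2\ge k\delta/\kappa,\qquad W_2^2(\nu,\pi)\le(2\kappa/\delta)\KL(\nu\|\pi).
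\end{equation}
The second is the theorem of \citet{OV}.

\vspace{.1in}
\textbf{The stationary chain.}
Let $c_2=\EE[\Gamma^2]\le c$ and $J=\EE[g(x^*)^\T u^*]$. By stationarity, $\|u_0\|^2=k+c_2\tau$ and $\EE[g(x_0)^\T u_0]=cJ$.
Using the first line of (\ref{eq:dG}), and taking second moments in $u_0-g(x_0)/2=u^*+g(x^*)/2$, we find
\begin{equation}\label{eq:energy}
2\EE_{\rm un}[\Delta G]=(1-c_2)\tau=-(1+c)J.
\end{equation}
The leapfrog map has unit Jacobian, and $x_0$ and $x^*$ have the same law. So $\ee_1(u_0|x_0)=\ee_1(u^*|x^*)$.
By (iii) and stationarity, $\ee_1(u_0|x_0)\ge c_2\,\ee_1(u^*|x^*)$. Therefore
\begin{equation}\label{eq:ent}
\ee_1(u_0|x_0)=\ee_1(u^*|x^*)\ge0.
\end{equation}
It follows that $\tau\ge0$, and that both conditional laws have mean relative entropy at most $\tau/2$ from $\mN(\bo,I)$.

Let $(x,y)$ equal $(x_0,x^*)$ with probability $1/(1+c)$, and $(x^*,x_0)$ otherwise. Both marginals are $\rho$. Write $p=p(x,y)$ and $p'=p(y,x)$.
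The conditional mean of $u_0$ at a given position is $c$ times that of $u^*$, and $\EE[g(y)^\T p']=-(1-c)J$. With (\ref{eq:energy}) and (\ref{eq:ent}), this gives
\begin{equation}\label{eq:mix}
\begin{gathered}
\EE[p|x]=\bo,\qquad \ee_1(p|x)\ge0,\qquad \ee_1(p'|y)\ge0,\\
\|p\|^2\le k+\tau,\qquad \|p'\|^2\le k+\tau,\qquad \EE[g(y)^\T p']\le\tau.
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:force}}

We first show that integration by parts is stable under a small change in relative entropy.

\begin{lem}\label{lem:ibp}
For each value of $M$, let $\me^{-\Phi_M}$ be a probability density with $-2I\le\nabla^2\Phi_M\le2I$.
Suppose that the law of $T$ given $M$ has mean relative entropy at most $b$ from $\me^{-\Phi_M}$.
Let $w(M,\cdot)$ be a $C^1$ vector field whose Jacobian has spectral norm at most $1$. If $T$, $w=w(M,T)$ and $\nabla\Phi_M(T)$ are square integrable, then
\[
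\big|\EE[w^\T\nabla\Phi_M(T)-\tr\nabla w]\big|\lesssim\sqrt b\,(\|w\|+\|\nabla w\|)+b.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:ibp}.}
For a matrix $D$ of spectral norm at most $1/2$, the power series gives
\begin{equation}\label{eq:logdet}
\log\det(I+D)\ge\tr D-|D|^2.
\end{equation}
For $|t|\le1/2$, the map $T\mapsto T+tw$ is a diffeomorphism. The image law has nonnegative relative entropy from $\me^{-\Phi_M}$, so a change of variables gives
\[
0\le b+t\,\EE[w^\T\nabla\Phi_M-\tr\nabla w]+t^2(\|w\|^2+\|\nabla w\|^2).
\]
Optimizing over $t\in[-1/2,1/2]$ proves the claim. \hfill$\Box$

\vspace{.1in}
Put $P=p(X,Y)$ and $P'=p(Y,X)$. By (\ref{eq:qstar}) and the chain rule, every marginal or conditional relative entropy of $q_*$ from $q$ is at most $b$.
By (i), we can realize $P$ so that $\|P-\xi\|^2\le2b$, with $\xi$ independent of $X$. Define
\[
S=\|g(X)\|^2,\qquad R=\|g(Y)-g(X)\|^2,\qquad \Xi=g(Y)-g(X)-\nabla g(X)P.
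\]
With $F=F(X,\xi)$ and $\Xi_0=F-\nabla g(X)\xi$, we have
\begin{equation}\label{eq:fresh}
\|g(Y)-g(X)-F\|+\|\Xi-\Xi_0\|\lesssim\delta\sqrt b.
\end{equation}

\textbf{Step 1: a test inequality.}
Let $w(x,y)$ be $C^1$, with partial Jacobians $\partial_xw$ and $\partial_yw$ of spectral norm at most $1/2$. We claim that, for $w=w(X,Y)$,
\begin{equation}\label{eq:test}
|\EE[w^\T\Xi]|\lesssim\sqrt b\,(\|w\|+\|\partial_xw\|+\delta\|\partial_yw\|)+b.
\end{equation}
Apply Lemma~\ref{lem:ibp} three times.
\begin{itemize}
\item Condition on $Y$ and take $T=X$. By the symmetry of $q_*$, the reference law can be taken as $\mN(z(Y),I)$. This bounds $I_1=\EE[w^\T P'-\tr\partial_xw]$.
\item Condition on $M=X+P$ and take $T=X$. Under $q$ the conditional potential is $U(x)+|M-x|^2/2$ up to a constant, and $Y=M-g(X)/2$. This bounds
$I_2=\EE[w^\T\{g(X)-P\}-\tr\partial_xw+\tr\{\partial_yw\,\nabla g(X)\}/2]$.
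\item Condition on $X$, take $T=Y$, and use the field $\nabla g(X)w/2$. This bounds
$I_3=\EE[w^\T\nabla g(X)P-\tr\{\nabla g(X)\,\partial_yw\}]/2$.
\end{itemize}
The traces cancel in $I_1-I_2-I_3$, which equals $\EE[w^\T\Xi]/2$ by (\ref{eq:pp}). This proves (\ref{eq:test}).

\vspace{.1in}
\textbf{Step 2: proof of (\ref{eq:force1}).}
We first show that
\begin{equation}\label{eq:hess}
\|\nabla g(X)\|^2\lesssim S+b.
\end{equation}
Under (A), $|\nabla g|^2\le\delta\tr\nabla g$. Lemma~\ref{lem:ibp}, applied to the marginal $\pi_*$ with $w=g$, gives
$\EE\tr\nabla g(X)\le S+C\sqrt b(\sqrt S+\|\nabla g(X)\|)+Cb$, and (\ref{eq:hess}) follows.
Under (B), (\ref{eq:lsi}) gives
\[
\|\nabla g(X)\|^2\le\delta^2k\le\delta\kappa\,\EE_\pi|g|^2\le2\delta\kappa(S+2\delta\kappa b).
\]

Take $w=g(x)$ in (\ref{eq:test}). By symmetry, $\EE[g(X)^\T\{g(Y)-g(X)\}]=-R/2$. Replacing $P$ by $P-\xi$ shows that $|\EE[g(X)^\T\nabla g(X)P]|\le\delta\sqrt{2bS}$. Therefore
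\[
R\lesssim B_0,\qquad\text{where } B_0=\sqrt{bS}+b.
\]
Again by symmetry,
\[
\EE[\{g(Y)-g(X)\}^\T(Y-X)]=-2\EE[g(X)^\T(Y-X)]=S-2\EE[g(X)^\T(P-\xi)].
\]
Since $\|Y-X\|\le\sqrt k+\sqrt{2b}+\sqrt S/2$, we get $S\lesssim\sqrt{kR}+R+b$. Substituting $R\lesssim B_0$ and absorbing $\sqrt{bS}$ gives $S\lesssim\sqrt{kB_0}+b$.
Thus $B_0\lesssim\sqrt b\,(kB_0)^{1/4}+b$, which implies $B_0\lesssim B$.
With (\ref{eq:fresh}) and (\ref{eq:hess}), we obtain (\ref{eq:force1}) and also
\begin{equation}\label{eq:more}
R+\|A(X)\|^2+\sqrt b\,\|\nabla g(X)\|\lesssim B.
\end{equation}

\textbf{Step 3: the components of degree at least two.}
Let $N^2=\sum_{n\ge2}\|F_n\|^2\lesssim B$. With $\zeta\sim\mN(\bo,I)$, define $\bar g=g+F_0$, $\tilde g(a)=\EE[g(a+\sqrt3\zeta/2)]$, and
\[
w(x,y)=g(y)-2\tilde g\Big(\frac{z(x)+y}2\Big)+\bar g(x).
\]
Mehler's formula gives $\tilde g(z(x)+\xi/2)=g(x)+\sum_{n\ge0}2^{-n}F_n$. Hence
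\[
w_0:=w(X,z(X)+\xi)=\sum_{n\ge2}(1-2^{1-n})F_n.
\]
It follows that $\|w_0\|\le N$ and $\EE[w_0^\T\Xi_0]\ge N^2/2$. Also $\|w(X,Y)-w_0\|\lesssim\delta\sqrt b$.
Since $\|\Xi_0\|\le\|F\|+\|\nabla g(X)\|$, (\ref{eq:fresh}) and (\ref{eq:more}) yield
\begin{equation}\label{eq:lower}
\EE[w(X,Y)^\T\Xi]\ge N^2/2-C\delta B.
\end{equation}

With $\nabla\tilde g$ evaluated at $\{z(x)+y\}/2$, the Jacobians are
\[
\partial_xw=\{A(x)-\nabla\tilde g\}\{I-\nabla g(x)/2\},\qquad \partial_yw=\nabla g(y)-\nabla\tilde g .
\]
Both have spectral norm at most $3\delta$. At $(X,z(X)+\xi)$, we have $\nabla\tilde g-A=\sum_{n\ge2}2^{1-n}\nabla_\xi F_n$, whose squared norm is $\sum_{n\ge2}n4^{1-n}\|F_n\|^2\le N^2$.

The derivative of $\nabla\tilde g$ at $a$ along a unit vector $e$ is $(2/\sqrt3)\EE[\nabla g(a+\sqrt3\zeta/2)\,e\,\zeta^\T]$.
By Bessel's inequality, $\nabla\tilde g$ is therefore $2\delta$-Lipschitz in the Frobenius norm. So at $(X,Y)$,
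\[
\|w\|+\|\partial_xw\|\lesssim N+\delta\sqrt b,\qquad \|\partial_yw\|\lesssim\|\nabla g(X)\|+\sqrt B.
\]
Now (\ref{eq:test}), (\ref{eq:more}) and (\ref{eq:lower}) give $N^2\lesssim\sqrt b\,N+b+\delta B$. Hence
\begin{equation}\label{eq:high}
N^2+\|w(X,Y)\|^2\lesssim b+\delta B.
\end{equation}

\textbf{Step 4: the component of degree zero.}
For the same $w$,
\[
F_0(x)-F_0(y)=w(x,y)-w(y,x)+2\tilde g\Big(\frac{z(x)+y}2\Big)-2\tilde g\Big(\frac{z(y)+x}2\Big).
\]
The arguments of $\tilde g$ differ by $\{g(y)-g(x)\}/4$. By symmetry, $\|F_0(X)-F_0(Y)\|\le2\|w\|+\delta\sqrt R/2$.
As $F_0$ is $3\delta$-Lipschitz, (\ref{eq:more}) and (\ref{eq:high}) give
\[
r^2:=\|F_0(z(X)+\xi)-F_0(X)\|^2\lesssim b+\delta B.
\]
Let $v(x)=\EE[F_0(z(x)+\xi)]$. Its Jacobian has spectral norm at most $4\delta$.
Jensen's and Bessel's inequalities give $\|v(X)-F_0(X)\|\le r$ and $\|\nabla v(X)\|\lesssim r$.
Apply (\ref{eq:test}) to $v$ and use (\ref{eq:fresh}):
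\[
\|v\|^2-r\|v\|\le\EE[v^\T F_0]=\EE[v^\T\Xi_0]\lesssim\sqrt b\,(\|v\|+r)+b.
\]
Thus $\|F_0\|^2\lesssim\|v\|^2+r^2\lesssim b+\delta B$. Together with (\ref{eq:high}), this proves (\ref{eq:force2}). \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:compare}}

Both cases use the following transport inequality.

\begin{lem}\label{lem:transport}
Let $x$ and $\hat y$ have law $\rho$ and finite conditional entropies given a random vector $M$.
Let $\nu$ have finite second moments and entropy. Let $W\sim\nu$ be optimally coupled with $x$ and conditionally independent of $M$ given $x$. Then for $s>0$,
\[
\EE\big[W^\T(x-\EE[\hat y|M])\big]\ge s\{k+\ee_s(x|M)+\ee_s(\hat y|M)+\hh(\nu)-\hh(\rho)\}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:transport}.}
Keep the laws of $(M,\hat y)$ and $(M,W)$, but couple $\hat y$ and $W$ optimally given $M$. By (ii),
\[
\EE\big[W^\T(\hat y-\EE[\hat y|M])\big]\ge s\{k+\ee_s(\hat y|M)+\ee_s(W|M)\}.
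\]
The pair $(\hat y,W)$ is a coupling of $\rho$ and $\nu$, so $\EE[W^\T\hat y]$ is at most the optimal value $\EE[W^\T x]$.
Data processing gives $\hh(W)-\hh(W|M)\le\hh(x)-\hh(x|M)$. The three inequalities prove the claim. \hfill$\Box$

\vspace{.1in}
\textbf{Case (A).}
Take $(x,y)$ as in (\ref{eq:mix}). Let $M=y$, and draw $\hat y$ from $y$ by the same transition that takes $x$ to $y$.
Then $\hat y\sim\rho$ and $\EE[\hat y|y]=z(y)$. Lemma~\ref{lem:transport} with $s=1$ and (\ref{eq:mix}) give $\EE[W^\T p']\ge k+\hh(\nu)-\hh(\rho)$.

We have $\|z(y)\|^2=\|x-p'\|^2$ and $\|y\|^2=\|z(x)\|^2+\|p\|^2$. Since the marginals agree, $\EE[x^\T p']=(\|p\|^2+\|p'\|^2)/2\le k+\tau$.
Subtracting, and using (\ref{eq:pp}) with $\EE[(x-W)^\T p]=0$, we obtain
\begin{equation}\label{eq:star}
\tfrac12\EE[(x-W)^\T\{g(x)+g(y)\}]+\hh(\nu)-\hh(\rho)\le\tau.
\end{equation}

Choose $\nu$ as the law of $W=X+\bar g(X)/4$, where $X\sim\pi_*$ and $\bar g=g+F_0$. The map $X\mapsto W$ is a diffeomorphism, and $\nabla\bar g=A(I-\nabla g/2)$.
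Hence $\|\nabla\bar g(X)\|^2\lesssim B$ by (\ref{eq:more}).
Apply (\ref{eq:logdet}), then Lemma~\ref{lem:ibp} to $\pi_*$ with $w=\bar g$, and then (\ref{eq:force1}). This gives
\begin{equation}\label{eq:hnu}
\hh(\nu)\ge\hh(\pi_*)+\tfrac14\EE[\bar g(X)^\T g(X)]-CB.
\end{equation}

The optimal coupling of $x$ and $W$ determines a coupling of $x$ and $X$. Take $\xi$ independent of $(x,X)$.
By (i), realize $p$ as a function of $(x,\xi)$ and $P$ as a function of $(X,\xi)$, with $\|p-\xi\|^2\le\tau$ and $\|P-\xi\|^2\le2b$.
Set $y=z(x)+p$ and $Y=z(X)+P$. Then $y$ and $W$ are conditionally independent given $x$, as required for (\ref{eq:star}). Write
\[
D_0=g(x)-g(X),\qquad D_1=g(y)-g(Y),\qquad D^2=\|D_0\|^2+\|D_1\|^2.
\]
For a convex function with $\delta$-Lipschitz gradient \citep[Theorem 2.1.5]{Nes},
\[
(x-X)^\T g(x)\ge U(x)-U(X)+|D_0|^2/(2\delta),
\]
and likewise for $(y,Y)$. Moreover, $x-X=y-Y+D_0/2-(p-P)$.
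Substitute these relations and (\ref{eq:hnu}) into (\ref{eq:star}). With $\bar g=\bar g(X)$, the result is
\begin{align}
\KL(\rho\|\pi)-\KL(\pi_*\|\pi)+\frac{D^2}{4\delta}\le{}&\tau+CB+\tfrac14\EE[\{\bar g-g(y)\}^\T D_0]\nonumber\\
&+\tfrac18\EE[\bar g^\T\{g(y)-g(x)\}]+\tfrac12\EE[g(y)^\T(p-P)].\label{eq:three}
\end{align}

By (\ref{eq:force1}) and (\ref{eq:more}), any two of $g(x)$, $g(y)$, $g(X)$, $g(Y)$ and $\bar g$ differ by at most $C(D+\sqrt B)$ in norm.
So the first expectation in (\ref{eq:three}) is at most $C(D^2+B)$. So is the second, because
\[
\EE[g(x)^\T\{g(y)-g(x)\}]=-\|g(y)-g(x)\|^2/2\le0.
\]
As $\EE[p|x,X]=\bo$, the third expectation equals
\[
\EE[\{g(y)-g(X)\}^\T(p-P)]-\EE[g(X)^\T(P-\xi)]\lesssim D^2+B+\tau,
\]
where (\ref{eq:force1}) is used for the last term. Finally, $\KL(\pi_*\|\pi)\le b$.
For small $\delta$, the terms in $D^2$ are absorbed on the left of (\ref{eq:three}), which gives
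\[
\KL(\rho\|\pi)+D^2/\delta\lesssim\tau+B.
\]
The coupling bound follows from $\|F(x,\xi)-F(X,\xi)\|\le2D+\delta(\sqrt\tau+\sqrt{2b})$.

\vspace{.1in}
\textbf{Case (B).}
For $(x,y)$ as in (\ref{eq:mix}), write $S_\rho=\|g(x)\|^2$ and $R_\rho=\|g(y)-g(x)\|^2$.
We condition on an intermediate point obtained by observing $p$ through Gaussian noise, as in the martingale embedding used by \citet{EM}.
With an independent $\zeta\sim\mN(\bo,I)$, put
\[
\tilde p=p+\zeta,\qquad a=\EE[p|x,\tilde p],\qquad M=z(x)+a.
\]
Then $\EE[y|M]=M$ and $\EE[x-M|x]=g(x)/2$. Also, $\|y\|=\|x\|$ gives $\EE[x^\T g(x)]=\|p\|^2+S_\rho/4$.
Since $\hh(x)=\hh(y)$, we have $\hh(x|M)=\hh(M|x)+\hh(y|M)-\hh(M|y)$; finiteness of these entropies follows from the bounds below.
Lemma~\ref{lem:transport} with $s=1/2$ now yields
\begin{equation}\label{eq:half}
\EE[(x-W)^\T g(x)]+\hh(\nu)-\hh(\rho)\le\tau+\frac{S_\rho}4-2\ee_{1/2}(y|M)-\ee_{1/2}(M|x)+\ee_{1/2}(M|y).
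\end{equation}

We bound the three entropies. By (\ref{eq:maxent}), $\ee_2(\tilde p|x)\le\tau/4$. Hence
\[
\ee_{1/2}(y|M)\ge\ee_{1/2}(p|x,\tilde p)=\ee_1(p|x)-\ee_2(\tilde p|x)\ge-\tau/4.
\]
For fixed $x$, the map $\tilde p\mapsto a$ has the positive definite Jacobian $\Cov(p|x,\tilde p)$ and is injective.
The Gaussian maximum entropy bound gives $\EE\log\det\Cov(p|x,\tilde p)\ge2\ee_1(p|x,\tilde p)$. By a change of variables,
\[
\ee_{1/2}(M|x)\ge2\ee_1(p|x)-\ee_2(\tilde p|x)\ge-\tau/4.
\]

By (\ref{eq:maxent}) and the projection property of $a$,
\[
k/2-\tau/4\le\|p-a\|^2\le\|p-\tilde p/2\|^2\le k/2+\tau/4,
\]
so that $\|a-\tilde p/2\|^2\le\tau/2$. Write $p-a=(p-\zeta)/2-(a-\tilde p/2)$ and note that $\EE[a-\tilde p/2|x]=\bo$.
By (\ref{eq:pp}) and (\ref{eq:mix}), $\EE[g(y)^\T p]\ge S_\rho-R_\rho/4-\tau$. Therefore
\[
\EE[g(y)^\T(p-a)]\ge\tfrac12\EE[g(y)^\T p]-\sqrt{\tau R_\rho/2}\ge S_\rho/2-C(\tau+R_\rho).
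\]
Using (\ref{eq:maxent}) once more,
\[
\ee_{1/2}(M|y)\le\|p-a-g(y)/2\|^2-k/2\le-S_\rho/4+C(\tau+R_\rho).
\]
Thus $S_\rho$ cancels in (\ref{eq:half}). As $\nabla^2U\ge-\delta I$, we conclude that
\begin{equation}\label{eq:local}
\KL(\rho\|\pi)-\KL(\nu\|\pi)-\frac\delta2W_2^2(\rho,\nu)\lesssim\tau+R_\rho
\end{equation}
for every $\nu$ with finite second moments and entropy.

Let $\nu_t$ be the law of the overdamped Langevin diffusion started from $\rho$, and let $K_t=\KL(\nu_t\|\pi)$.
The function $K_t$ is continuous and decreases at a rate equal to the relative Fisher information, whose square root bounds the $W_2$-speed of $\nu_t$ \citep[Section 11.2]{AGS}.
As in \citet{OV}, the log-Sobolev inequality then gives $K_t\to0$ and
\[
W_2(\rho,\nu_t)\le\sqrt{2\kappa/\delta}\,(\sqrt{K_0}-\sqrt{K_t}).
\]
Choose $t$ with $\sqrt{K_t}=\kappa\sqrt{K_0}/(1+\kappa)$. For $\nu=\nu_t$, the left-hand side of (\ref{eq:local}) is at least $K_0/(1+\kappa)$. So $K_0\lesssim\kappa(\tau+R_\rho)$.

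Couple $x\sim\rho$ and $X\sim\pi_*$ optimally. By (\ref{eq:lsi}),
\[
\|F(x,\xi)-F(X,\xi)\|^2\lesssim\delta^2W_2^2(\rho,\pi_*)\lesssim\kappa\delta(K_0+b).
\]
By (i) and (\ref{eq:force1}), it follows that $R_\rho\lesssim\|F(x,\xi)\|^2+\delta^2\tau\lesssim B+\tau+\kappa\delta K_0$.
Hence $K_0\lesssim\kappa(\tau+B)+\kappa^2\delta K_0$. The last term is absorbed when $\kappa^2\delta$ is small, and both claims follow. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:heat}}

In the stationary chain, write $x=x^*$. The next position is $z(x)+u_1$ and the previous position is $z(x)-u^*$. Both have law $\rho$. Define
\[
f(x,u)=U(z(x)+u)-g(x)^\T u-\tfrac12u^\T A(x)u.
\]
Its gradient in $u$ is $(F-F_1)(x,u)$, which is $2\delta$-Lipschitz in $u$.
Equating the means of $U$ at the two positions, and using (\ref{eq:refresh}) and (\ref{eq:energy}), we get
\[
(1-c_2)\tau=-\frac{1-c_2}2\EE[u^{*\T}A(x)u^*-\tr A(x)]+\EE[f(x,u_1)]-\EE[f(x,-u^*)].
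\]
By (\ref{eq:ent}) and (i), each of $u_1$ and $-u^*$ can be coupled, within $\sqrt\tau$ in norm, to a standard Gaussian $\xi$ independent of $x$. Hence
\[
\big|\EE[u^{*\T}Au^*-\tr A]\big|\le2\|F_1\|\sqrt\tau+\delta\tau,
\]
and each of the two means of $f$ differs from $\EE[f(x,\xi)]$ by at most $\|F-F_1\|\sqrt\tau+\delta\tau$.
Since $1-c_2\ge1-c$ and $\delta\le(1-c)/10$,
\[
\tau\le\Big\{\|F\|+\frac{2\|F-F_1\|}{1-c}\Big\}\sqrt\tau+\frac\tau4,
\]
which proves the lemma. \hfill$\Box$

\subsection{Proofs of Propositions~\ref{prop:main}--\ref{prop:any} and Corollary~\ref{cor:ula}}

Proposition~\ref{prop:any} follows from Lemma~\ref{lem:compare}, (\ref{eq:energy}) and $\tau\ge0$.

For Proposition~\ref{prop:main}, note that removing the component of degree one is an orthogonal projection on square-integrable functions of $\xi$.
So Lemmas~\ref{lem:force} and \ref{lem:compare} give, for $x\sim\rho$,
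\[
\|F(x,\xi)\|^2\lesssim B+\kappa^2\delta\tau,\qquad \|(F-F_1)(x,\xi)\|^2\lesssim b+\kappa^2\delta(\tau+B).
\]
By Lemma~\ref{lem:heat},
\[
\tau\lesssim B+\frac b{(1-c)^2}+\frac{\kappa^2\delta}{(1-c)^2}(\tau+B).
\]
For sufficiently small $\delta_0$, this implies $\tau\lesssim B+b/(1-c)^2$. Lemma~\ref{lem:compare} then gives (\ref{eq:main}), and (\ref{eq:b}) gives the last statement.
Corollary~\ref{cor:ula} is the case $\Gamma=0$, because $b\lesssim B$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:limit}}

We return to the original units, with $g=\nabla U$. Constants $K$ and the orders $\mO$ and $o$ may depend on $U$, $\eta$ and the cutoff introduced below.
With $v=(y-x)/\epsilon$, the trapezoidal error satisfies $|\mathcal T(x,y)|\le K\min(\epsilon^3|v|^3,\epsilon^2|v|^2)$.
Let $y_\xi$ be the leapfrog position from $(x,\xi)$, for which $v=\xi-\epsilon g(x)/2$. By (\ref{eq:dG}),
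\begin{equation}\label{eq:psi}
\epsilon^{-3}\Delta G\to\psi(x,\xi):=\tfrac14g(x)^\T\nabla^2U(x)\xi-\tfrac1{12}\nabla^3U(x)[\xi,\xi,\xi]
\end{equation}
pointwise, and in mean square for $x\sim\pi$. In particular, $b=\mO(\epsilon^3)$ and $B=\mO(\epsilon^2)$.

\vspace{.1in}
\textbf{Step 1: a rough bound.}
In this step only, use the units of Section~\ref{sec:force}.
For the pair in (\ref{eq:mix}), the identity $\EE[U(y)]=\EE[U(x)]$ and Taylor's formula give $\|g(x)\|^2\lesssim\delta(k+\tau)$. So $\|F(x,\xi)\|^2\lesssim\delta^2(k+\tau)$.
Lemma~\ref{lem:heat} applies for small $\epsilon$ and gives $\tau\le K\epsilon^2(k+\tau)$.
Therefore $\tau=\mO(\epsilon^2)$, and $\KL(\rho\|\pi)=\mO(\epsilon^2)$ by Lemma~\ref{lem:compare}. Both $\rho$ and $\pi_*$ converge to $\pi$ in total variation.

\vspace{.1in}
\textbf{Step 2: a modified energy.}
We remove the leading error by a modified Hamiltonian, as in backward error analysis \citep{HLW}.
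Let $\chi$ be a smooth compactly supported function with values in $[0,1]$. Put $Q=\chi\nabla^2U$ and $\Theta(x,u)=u^\T Q(x)u+\chi(x)|g(x)|^2$.
For the leapfrog step from $(x,u)$ to $(y,u^*)$, define
\[
\mathcal E(x,y)=\mathcal T(x,y)+\frac{\epsilon^2}{12}\{\Theta(y,u^*)-\Theta(x,u)\}.
\]
This function is antisymmetric. Since $u=v+\epsilon g(x)/2$ and $u^*=v-\epsilon g(y)/2$,
\begin{equation}\label{eq:dom}
|\mathcal E(x,y)|\le K\min\{\epsilon^3(1+|v|)^3,\ \epsilon^2(1+|v|)^2\}.
\end{equation}
By Taylor's formula, $\epsilon^{-3}\mathcal E(x,y_\xi)$ converges pointwise to
\[
\psi_\chi(x,\xi)=\tfrac1{12}\big\{(\chi-1)\nabla^3U[\xi,\xi,\xi]+(\xi^\T\nabla\chi)(\xi^\T\nabla^2U\xi+|g|^2)\big\}.
\]
Stationarity and (\ref{eq:energy}) give
\[
\EE[\mathcal E(x_0,x^*)]=(1-c_2)\Big\{\frac\tau2+\frac{\epsilon^2}{12}\EE[u^{*\T}Q(x^*)u^*-\tr Q(x^*)]\Big\}.
\]
By (i) and $Q\ge\bo$, the last expectation is at least $-2(\tau\,\EE_\rho|Q|^2)^{1/2}$.

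Let $t=2/(1-c_2)\le2/(\eta\epsilon)$. Apply the variational inequality for relative entropy to $t\mathcal E(x_0,x^*)$ given $x_0$, and to the equal quantity $-t\mathcal E(x^*,x_0)$ given $x^*$.
In both cases the reference law is that of $y_\xi$, and the mean relative entropy is at most $\tau/2$. Adding the two inequalities and using concavity of the logarithm,
\[
2t\,\EE[\mathcal E(x_0,x^*)]\le\tau+2\Lambda,\qquad \Lambda=\EE_\rho\log\EE_\xi\cosh\{t\mathcal E(x,y_\xi)\}.
\]
Combining the last two displays gives
\begin{equation}\label{eq:tauQ}
\tau\le\epsilon^4\EE_\rho|Q|^2+4\Lambda.
\end{equation}

\textbf{Step 3: the bound on $\Lambda$.}
On $\{\epsilon|g(x)|\le1\}$, use $\cosh s\le1+(s^2/2)\cosh s$. By (\ref{eq:dom}), $\epsilon^{-6}\EE_\xi[\mathcal E^2\cosh(t\mathcal E)]$ is uniformly bounded on this set for small $\epsilon$, and it converges pointwise to $\EE_\xi[\psi_\chi^2]$.
So this set contributes at most $2\eta^{-2}\epsilon^4\EE_\pi\EE_\xi[\psi_\chi^2]+o(\epsilon^4)$ to $\Lambda$.

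On the complement, (\ref{eq:dom}) gives $\log\EE_\xi\cosh(t\mathcal E)\le K\epsilon^3|g(x)|^2$.
We have $|g|^2\le2L(U-\min U)$, and $U$ grows at least linearly. Hence $\EE_\pi\exp\{|g|^2/(3L)\}<\infty$.
The variational inequality and Step 1 then give
\[
\EE_\rho\big[|g|^2;\ \epsilon|g|>1\big]\le4L\,\KL(\rho\|\pi)+4L\,\EE_\pi\big[\me^{|g|^2/(4L)};\ \epsilon|g|>1\big]=\mO(\epsilon^2).
\]
So the complement contributes $\mO(\epsilon^5)$.

Take $\chi(x)=\chi_0(x/r)$ with $\chi_0=1$ near the origin. Then $\EE_\pi\EE_\xi[\psi_\chi^2]\to0$ as $r\to\infty$.
Letting first $\epsilon\to0$ and then $r\to\infty$ in (\ref{eq:tauQ}), we get
\[
\limsup\epsilon^{-4}\tau\le\EE_\pi|\nabla^2U|^2.
\]

\textbf{Step 4: completion.}
In the original units, the matrix in (\ref{eq:more}) is $A(x)=\epsilon^2\EE_\xi[\nabla^2U(y_\xi)]$. Since $\pi_*\to\pi$, (\ref{eq:more}) gives
\[
0<\EE_\pi|\nabla^2U|^2\lesssim\liminf\epsilon^{-4}B.
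\]
Thus $\limsup\tau/B\lesssim1$, and Lemma~\ref{lem:compare} proves the first claim.

For the second claim, antisymmetry of $\Delta G$ gives
\[
1-\me^{-b}=\EE[(1-\me^{-\Delta G/2})^2;\ \Delta G>0]\le\EE[(\Delta G)^2]/4.
\]
Let $\sigma^2=\EE_\pi\EE_\xi[\psi^2]$. By (\ref{eq:psi}), $\limsup\epsilon^{-6}b\le\sigma^2/4$, and the lower bound on $B$ shows that $\sigma^2>0$.
For $x\sim\rho$, the variable $\epsilon^{-3}\Delta G$ converges in distribution to $\psi$ under $\pi$, which has mean zero.
The variance is lower semicontinuous, so $\liminf\epsilon^{-6}V\ge\sigma^2$. Hence $\limsup b/V\le1/4$, which completes the proof. \hfill$\Box$

\end{document}
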